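# Outliers, fixed points and stability of correlated low-rank networks from a single projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning tends to correlate the low-rank structure of a recurrent network with its random connectivity. Schuessler et al. showed by mean field theory that, for Gaussian structure, the outliers of the connectivity spectrum determine the fixed points and their stability. Their derivation evaluates and resums infinite series of overlaps. Here we give a short proof that avoids this calculation. There is an orthogonal projection that commutes with the connectivity and turns the nonlinearity into a scalar gain. Fixed points therefore project onto eigenvectors, and the stability operator is block triangular. The argument covers every rank and proves the bounds on stability eigenvalues that the original work checked numerically. Separately, we show that large finite networks realize the mean field fixed points and their spectra.

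## I. Introduction

Training a recurrent network often adds a low-rank component to connectivity that was initially random [2, 3]. The added component is fitted to the activity of the existing network, so the two parts become correlated. Theories of purely random networks [4] and of independent low-rank perturbations [5, 6] do not cover this situation, although the correlations matter for what a trained network computes [7].

For correlated Gaussian structure, Schuessler, Dubreuil, Mastrogiuseppe, Ostojic and Barak [1] obtained a mean field result in three parts. The correlations determine the outliers $\lambda_j$ of the connectivity. Non-trivial fixed points correspond to real outliers $\lambda_i>1$. At such a fixed point, the exceptional stability eigenvalues are the ratios $\lambda_j/\lambda_i$ and two further numbers $\gamma_\pm$.

Most of their work goes into the last part (Appendices F–H of Ref. [1]). It takes two inductions, the resummation of a double series, a partial fraction expansion and the removal of a spurious root. Rank two needs a further calculation, and the fact that $\gamma_\pm$ never destabilize is checked numerically.

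The closest simpler argument is that of Beiran et al. [8], for networks without a random part. There the dynamics are linear up to a scalar gain, and the Jacobian is a rank-one update along an eigenvector, as in Brauer's theorem [9]. That argument relies on the activity staying in the span of the structure vectors, which fails once random connectivity is present. Effective gains also appear in recent work on the covariance of random networks [10].

Here we find a projection that carries the gain argument over to networks with a correlated random part. Theorems 1–3 state the result of Ref. [1], for arbitrary rank. Their proofs are complete in Secs. II–IV and use neither the appendices nor any result of Ref. [1]. The appendices address the validity of the mean field description itself, which Ref. [1] assumes.

## II. Network model

We consider the autonomous network

$$
\dot x=-x+W\phi(x),\qquad W=J+P,\qquad P=\sum_{\alpha=1}^R m_\alpha\langle n_\alpha,\cdot\,\rangle, \tag{1}
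$$

with $\phi=\tanh$ and $\langle u,v\rangle=u^Tv/N$. The entries of $J$ and of the $m_\alpha$ are independent centered Gaussians, with variances $g^2/N$ and $1$ respectively. The readout vectors $n_\alpha$ carry the correlations. For rank one, the construction of Ref. [1] reads

$$
n=\sum_{k\ge0}\theta_k\,g^{-2k}J^km \tag{2}
$$

in our normalization.

Mean field theory replaces each vector by a random variable, its entry at a typical neuron. Vectors then belong to $\mathcal H=L^2(\Omega)$, with $\langle u,v\rangle=\mathbb E[uv]$. The rules of calculation used in Ref. [1] become:

- **(M1)** The $m_\alpha$ and the range of $J$ lie in a closed subspace $\mathcal G$ of centered, jointly Gaussian variables.
- **(M2)** $\langle Ju,Jv\rangle=g^2\langle u,v\rangle$.
- **(M3)** The $m_\alpha$ are orthonormal and orthogonal to the range of $J$.

These rules can be realized exactly. Let $\Omega$ be the product space of two infinite sequences of independent standard Gaussians, and let $\mathcal G$ be their closed span. Call the first sequence the *seeds*, and take the $m_\alpha$ from it. Let $J/g$ map an orthonormal basis of $\mathcal H$ onto the second sequence. Similar operator descriptions are used for wide neural networks [11]. Appendix A shows that this one is the limit $N\to\infty$ of Eq. (1).

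Reference [1] requires that $n, J^Tn,(J^T)^2n,\dots$ all be Gaussian. Accordingly, our only hypothesis on the readouts is

$$
n_\alpha\in\mathcal K:=\{v:\ (J^*)^kv\in\mathcal G\ \text{ for all }k\ge0\}. \tag{3}
$$

The closed subspace $\mathcal K$ is invariant under $J^*$ by definition, and under $J$ by (M1) and (M2). It contains the $m_\alpha$ and the other seeds, which $J^*$ annihilates. Hence Eq. (3) covers Eq. (2), its analogues of higher rank, and added independent Gaussian components.

Let $\Pi$ be the orthogonal projection onto $\mathcal K$. Since $\mathcal K$ is invariant under $J$ and $J^*$ and contains all structure vectors,

$$
\Pi J=J\Pi,\qquad \Pi P=P\Pi=P,\qquad \Pi W=W\Pi. \tag{4}
$$

When discussing spectra we complexify all spaces and count algebraic multiplicities.

## III. Linear dynamics around the origin

The linearization at the origin is $-1+W$. The correlations enter through the $R\times R$ overlap matrices $(\Theta_k)_{\alpha\beta}=\langle n_\alpha,J^km_\beta\rangle$. For Eq. (2), rules (M2) and (M3) give $\Theta_k=\theta_k$.

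**Theorem 1 (outliers).** *The spectrum of $W$ in $|z|>g$ consists of isolated eigenvalues $\lambda_j$. With multiplicity, they are the zeros of*

$$
\det\Big(1-\sum_{k\ge0}z^{-k-1}\Theta_k\Big). \tag{5}
$$

*For rank one, they solve $\lambda=\sum_k\theta_k\lambda^{-k}$.*

*Proof.* This step is the same as in Ref. [1]. Since $\|J\|=g$, we have $z-W=(z-J)[1-(z-J)^{-1}P]$. Expanding $(z-J)^{-1}$ shows that Eq. (5) is the determinant of the bracket. It tends to one at infinity, so its zeros are isolated. By the determinant lemma, in its operator form due to Weinstein and Aronszajn [12], they are the eigenvalues and their orders are the multiplicities. ∎

On the invariant subspace $\mathcal K^\perp$ we have $W=J$. All outliers and their generalized eigenvectors therefore belong to the restriction of $W$ to $\mathcal K$.

## IV. Non-trivial fixed points

### A. Mean field theory

For $x\in\mathcal G$ of variance $\Delta$, let $D$ be multiplication by $\phi'(x)$, and put

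$$
a=\mathbb E\,\phi'(x),\quad b=\mathbb E\,\phi'''(x),\quad q=g^2\,\mathbb E\,(\phi\phi')'(x),\quad r=g\sqrt{\mathbb E\,\phi'(x)^2}.
$$

These numbers depend only on $\Delta$, and $ga\le r\le g$. Like Ref. [1], we study the non-chaotic regime, $r<1$. This is no restriction when $g<1$.

For $v,y\in\mathcal G$, Gaussian integration by parts gives

$$
\begin{aligned}
\langle v,\phi(x)\rangle&=a\langle v,x\rangle,\\
\langle v,Dy\rangle&=a\langle v,y\rangle+b\langle v,x\rangle\langle x,y\rangle,\\
g^2\langle\phi(x),Dy\rangle&=q\langle x,y\rangle.
\end{aligned} \tag{6}
$$

Letting $v$ range over $\mathcal K$, we obtain the identities on which the proof rests:

$$
\Pi\phi(x)=a\,\Pi x,\qquad \Pi Dy=a\,\Pi y+b\langle x,y\rangle\,\Pi x. \tag{7}
$$

We also need a standard contraction bound (compare Ref. [13]). If $u,v\in\mathcal G$ both have variance $\Delta$, then

$$
g\|\phi(u)-\phi(v)\|\le r\|u-v\|. \tag{8}
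$$

To see this, let $\rho$ be their correlation and let $c_k$ be the orthonormal Hermite coefficients of $\phi(\sqrt\Delta\,\cdot)$. Then

$$
\|\phi(u)-\phi(v)\|^2=2\sum_kc_k^2(1-\rho^k)\le2(1-\rho)\sum_kkc_k^2=\|u-v\|^2\,\mathbb E\,\phi'(u)^2 .
$$

Taking $v=-u$ gives $g^2\mathbb E\,\phi(x)^2\le r^2\Delta$. Thus, whenever $\Delta>0$ and $r<1$,

$$
\kappa^2:=\Delta-g^2\,\mathbb E\,\phi(x)^2>0. \tag{9}
$$

### B. Fixed points and eigenvectors

As $\Delta$ grows from $0$ to $\infty$, the gain $a$ decreases strictly from $1$ to $0$. Each $\lambda>1$ therefore determines a variance through $a=1/\lambda$, and with it a value $r_\lambda$ of $r$.

**Theorem 2 (fixed points).** *The nonzero fixed points $x$ with $r<1$ correspond one-to-one to pairs consisting of a real outlier $\lambda>1$ with $r_\lambda<1$ and a ray of real eigenvectors for $\lambda$. The ray is the one through $\Pi x$, and*

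$$
\lambda=1/\mathbb E\,\phi'(x). \tag{10}
$$

*The feedback $P\phi(x)$ has norm $\kappa$, given by Eq. (9).*

*Proof.* A fixed point $x=W\phi(x)$ lies in $\mathcal G$ by (M1). Put $\xi=\Pi x$ and $h=P\phi(x)$. Equations (4) and (7) give

$$
\xi=aW\xi,\qquad h=aP\xi. \tag{11}
$$

The sum $x=J\phi(x)+h$ is orthogonal, so $\|h\|=\kappa>0$ and hence $\xi\ne0$. Thus $\xi$ is an eigenvector with eigenvalue $1/a>1$. This is an outlier because $1/a\ge g/r>g$.

Conversely, fix $\lambda$ and a ray. They determine $\Delta$ and $\kappa$. On the ray $P\xi\ne0$, since $\lambda>\|J\|$. So exactly one $\xi$ on it makes $h:=aP\xi$ have norm $\kappa$.

The map $u\mapsto J\phi(u)+h$ preserves the sphere $\{u\in\mathcal G:\|u\|^2=\Delta\}$ and contracts it by Eq. (8). Its unique fixed point $x$ is the only candidate. Both $\Pi x$ and $\xi$ solve $(1-aJ)v=h$, and $ag<1$, so they are equal. Therefore $P\phi(x)=aP\xi=h$, and $x$ is a fixed point of the network. ∎

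### C. Stability of fixed points

The linearization at a fixed point is $-1+S$, with $S=WD$.

**Theorem 3 (stability).** *Let $x$ be a fixed point from Theorem 2, with outlier $\lambda_i$. With multiplicity, the spectrum of $S$ outside the bulk $|z|\le r$ consists of those among the following numbers that lie there:*

$$
\frac{\lambda_j}{\lambda_i}\quad(j\ne i),\qquad
\gamma_\pm=\frac c2\pm\sqrt{\frac{c^2}4-q},\quad\text{where } c=1+q+\frac{\kappa^2b}{a}. \tag{12}
$$

*Both $\gamma_\pm$ have modulus less than one, and at least one lies in the bulk. Hence the spectrum of $-1+S$ lies in the open left half-plane if and only if $\operatorname{Re}\lambda_j<\lambda_i$ for all $j\ne i$.*

*Proof.* The range of $S$ lies in $\mathcal G$, so we may restrict to $\mathcal G$. Write $\lambda=\lambda_i$ and keep $\xi,h$ from Eq. (11). We show that $S$ is block triangular along $\mathcal G\supset V_1\supset V_0$, where

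$$
V_1=\{y\in\mathcal G:\Pi y\in\mathbb C\xi\},\qquad V_0=\{y\in\mathcal G:\Pi y=0,\ \langle x,y\rangle=0\}.
$$

(i) *The ratios.* By Eqs. (4) and (7),

$$
\Pi Sy\equiv\lambda^{-1}W\,\Pi y\pmod{\xi}.
$$

So $V_1$ is invariant, and $S$ acts on $\mathcal G/V_1\cong\mathcal K/\mathbb C\xi$ as $W/\lambda$. Passing to the quotient removes one copy of $\lambda$ from the outliers of $W$. This block thus has the eigenvalues $\lambda_j/\lambda$ with $j\ne i$. The rest of its spectrum lies in $|z|\le ga\le r$.

(ii) *The pair $\gamma_\pm$.* For $y\in V_1$, write $\Pi y=s\xi$ and $t=\langle x,y\rangle$. Equation (7) gives $\Pi Dy=as'\xi$ with $s'=s+\lambda bt$. Hence $\Pi Sy=s'\xi$ and $PDy=s'h$. By Eq. (6),

$$
t':=\langle x,Sy\rangle=\langle J\phi(x)+h,\ JDy+s'h\rangle=qt+\kappa^2s'.
$$

So $V_0=\{s=t=0\}$ is invariant. The vectors $\xi$ and $x-\xi$ form a basis of $V_1/V_0$. Indeed, $x-\xi=J(\phi(x)-a\xi)$ is nonzero, because $\phi(x)$ is bounded and $\xi$ is not. In the coordinates $(s,t)$, the block on $V_1/V_0$ is

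$$
\begin{pmatrix}1&\lambda b\\ \kappa^2&q+\lambda b\kappa^2\end{pmatrix}.
$$

Its trace is $c$ and its determinant is $q$, so its eigenvalues are $\gamma_\pm$.

(iii) *The bulk.* For $y\in V_0$ we have $Sy=JDy$. Such a $y$ is jointly Gaussian with $x$ and uncorrelated with it, hence independent of it. Thus $\|Sy\|=r\|y\|$.

Outside the bulk, each block has only isolated eigenvalues of finite multiplicity. Together these make up the spectrum of $S$ there, which proves Eq. (12).

It remains to bound $\gamma_\pm$. Since $\phi\phi''<0$ away from zero, $q<r^2$. Integration by parts gives

$$
\Delta q=g^2\mathbb E[x\phi\phi']>0,\qquad \Delta b=\mathbb E[x\phi'']<0,\qquad a+\Delta b=\mathbb E[x^2\phi']/\Delta>0.
$$

As $0<\kappa^2<\Delta$, it follows that $q<c<1+q$. Non-real roots have modulus $\sqrt q<r$. Real roots are positive, with product $q<1$ and $(1-\gamma_+)(1-\gamma_-)=1-c+q>0$. So both are below one, and the smaller is at most $\sqrt q<r$. ∎

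The pair $\gamma_\pm$ and the radius $r$ already occur for uncorrelated structure [5]. Steps (ii) and (iii) show why the correlations affect them only through $\lambda_i$.

## V. Rank-two and higher perturbations

No step above depends on the rank. To recover the coordinates of Ref. [1], write $h=\sum_\alpha\kappa_\alpha m_\alpha$. Substituting $\xi=(1-J/\lambda)^{-1}h$ into $P\xi=\lambda h$ gives

$$
Q_\lambda\boldsymbol\kappa=\lambda\boldsymbol\kappa,\qquad Q_\lambda=\sum_k\lambda^{-k}\Theta_k,\qquad \sum_\alpha\kappa_\alpha^2=\kappa^2 .
$$

By Theorem 2, a one-dimensional eigenspace gives a pair $\pm x$, a two-dimensional one gives a ring, and a larger one gives a sphere. By Theorem 3, the marginal eigenvalue $1$ occurs exactly when the outlier is multiple.

## VI. Finite networks

We now go beyond the mean field statement. Objects of the network of size $N$ carry a subscript $N$, and "whp" means with probability tending to one.

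An *expression* $f$ is built from seeds by finitely many applications of $J$ and of entrywise Lipschitz functions of several variables. It has a value $f\in\mathcal H$. It also has a value $f_N\in\mathbb R^N$, computed from $J_N$ and independent standard Gaussian seed vectors.

Let $v_N$ be any function of $J_N$ and the seeds. We say that it *represents* $v$, written $v_N\rightsquigarrow v$, if for every $\epsilon>0$ some expression satisfies $\|v-f\|<\epsilon$ and, whp, $\|v_N-f_N\|<\epsilon$. Scalar products of representatives converge to their mean field values (Appendix A).

**Proposition 4.** *Suppose that the finite readout vectors represent $n_\alpha\in\mathcal K$. Let $x$ be the origin or a fixed point from Theorem 2.*

*(i) Let $x_N\rightsquigarrow x$, and let $\rho>r$ not be the modulus of an eigenvalue of $S$. The eigenvalues of $W_N\operatorname{diag}\phi'(x_N)$ in $|z|>\rho$ converge in probability to those of $S$, with multiplicity.*

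*(ii) If $x$ belongs to a simple outlier, it has a representative that is whp an exact fixed point. Any two such representatives agree whp.*

*(iii) Let $g<1$, suppose that $1$ is not an outlier, and suppose that the $K$ real outliers above $1$ are simple. Then whp the finite network has exactly $2K+1$ fixed points: the origin and those in (ii).*

At the origin, $S=W$ and $r=g$, so (i) includes the outliers of the connectivity. By Lemma B2, the hypothesis on the readouts holds for Eq. (2) whenever $\limsup|\theta_k|^{1/k}<g$. This includes the truncated and the exponential overlaps of Ref. [1].

## VII. Discussion

The three parts of the result of Ref. [1] have a common origin. For a trajectory in $\mathcal G$, Eqs. (4) and (7) give $\dot\xi=-\xi+a(t)W\xi$ for $\xi=\Pi x$. The projected network is linear, and the remaining activity only sets its gain. At a fixed point this gain is $1/\lambda_i$. A small change of gain pushes only along $\xi$, so every other outlier is simply divided by $\lambda_i$.

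The Gaussian hypothesis enters through Eq. (7). Trained readouts need not satisfy it, and they can stabilize several fixed points at once [7].

Theorems 1–3 and Proposition 4(i, ii) hold for every $g>0$. For $g\ge1$ we do not exclude further fixed points of finite networks that mean field theory does not describe. Even for $P=0$, the expected number of fixed points is exponentially large just above $g=1$ [14].

## Appendix A: The limit of large networks

We use the theorem of Bai and Yin [15]. If $X$ is $L\times L$ with independent $\mathcal N(0,\sigma^2/L)$ entries, then $\limsup_L\|X^k\|\le(k+1)\sigma^k$ almost surely, for each $k$. In particular, $\|J_N\|\le3g$ whp.

The following coupling is a form of Bolthausen's conditioning argument [16]. Take finitely many expressions. List the arguments to which $J$ is applied, in order of evaluation. Orthonormalize them into $e_1,\dots,e_T$, dropping dependent ones. The variables $w_t=Je_t/g$ are independent standard Gaussians, independent of the seeds. Each $e_t$ is a function of the seeds and $w_1,\dots,w_{t-1}$.

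Draw independent points $\omega_1,\dots,\omega_N\in\Omega$ and write $\hat v=(v(\omega_i))_{i\le N}$. By the law of large numbers, $\langle\hat u,\hat v\rangle\to\langle u,v\rangle$. Orthonormalize the $\hat e_t$ in order into $u_t$, using any fixed rule in case of dependence. Then $\|u_t-\hat e_t\|\to0$.

Let $U$ project onto the orthogonal complement of the $u_t$. Let $\tilde J$ be an independent matrix with independent $\mathcal N(0,g^2/N)$ entries. Use the sampled seeds, and set

$$
J_N=J_0+\tilde JU,\qquad J_0=g\sum_{t\le T}\hat w_t\langle u_t,\cdot\,\rangle. \tag{A1}
$$

This matrix has the correct law. Given the seeds and $\hat w_1,\dots,\hat w_{T-1}$, all the $u_t$ are fixed. The vectors $g\hat w_T$ and $\tilde Ju_T$ then have the same law, and both are independent of $\tilde JU$. So the last term of $J_0$ can be absorbed into the $\tilde J$ term. After $T$ such steps only $\tilde J$ remains.

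For $f$ in the span of the $e_t$, Eq. (A1) gives $\|J_N\hat f-\widehat{Jf}\|\to0$. All operations are Lipschitz whp. By induction, $\|f_N-\hat f\|\to0$ in probability for each of the chosen expressions.

Three facts follow by approximation.

1. The relation $\rightsquigarrow$ is preserved by $J$ and by entrywise Lipschitz maps, and scalar products converge.
2. If $d_N\rightsquigarrow d$ has entries in $[0,1]$ and $y_N\rightsquigarrow y$, then $d_Ny_N\rightsquigarrow dy$ for the entrywise product. To see this, truncate $y$, which makes the product Lipschitz, and control the remainder by fact 1.
3. Every limit of expressions has a representative, by a diagonal argument, and it is unique up to $o(1)$. This applies to the fixed points of Theorem 2: iterate the contraction from $\sqrt\Delta\,m_1$.

## Appendix B: Spectra and fixed points of finite networks

**Lemma B1.** *Fix $k\ge1$ and $\rho>0$. There is $\nu>0$ such that, for large $N$ and every deterministic $B$ with $\|B\|\le1$ and $g^2\operatorname{tr}B^TB\le\rho^2N$,*

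$$
\mathbb P\big(\|(\tilde JB)^k\|>12gk\rho^{k-1}\big)\le e^{-\nu N}.
$$

*Proof.* Let $B_0$ be a coordinate projection of rank $L=\min(N,\lceil\rho^2N/g^2\rceil)$, and put $\tau=3gk\rho^{k-1}$. We have $(\tilde JB_0)^k=\tilde JB_0(B_0\tilde JB_0)^{k-1}$. By the Bai–Yin theorem, $\tilde J$ lies whp in the set $\{X:\|X\|\le3g,\ \|(XB_0)^k\|\le\tau\}$.

By Gaussian isoperimetry, the Frobenius distance $\delta$ from $\tilde J$ to this set obeys $\mathbb P(\delta>s)\le e^{-Ns^2/2g^2}$. Also $\|(\tilde JB_0)^k\|\le\tau+(3g+\delta)^k-(3g)^k$. Hence $\mathbb E\|(\tilde JB_0)^k\|^{2p}\le(2\tau)^{2p}$ for $p=\lfloor\nu'N\rfloor$, if $\nu'$ is small.

Put $Y=(\tilde JB)^k$. By Wick's formula, $\mathbb E\operatorname{tr}(Y^TY)^p$ is a polynomial with nonnegative coefficients in the traces $\operatorname{tr}(B^TB)^j$, $j\ge1$. Each trace is at most $L$, its value for $B_0$. So $\mathbb E\|Y\|^{2p}\le N(2\tau)^{2p}$, and Markov's inequality gives $\mathbb P(\|Y\|>4\tau)\le N4^{-p}$. ∎

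**Lemma B2.** *Let $x$ be as in Proposition 4. Let $D_N$ be diagonal, with entries in $[0,1]$ that represent $\phi'(x)$. For every $\rho>r$ there is $C$ such that, whp, $\|(J_ND_N)^k\|\le C\rho^k$ for all $k$.*

*Proof.* The operator $JD$ maps into $\mathcal G$, where $\langle x,JDy\rangle=q\langle x,y\rangle$. It preserves $\mathcal G\cap x^\perp$ and has norm $r$ there. If $x\ne0$, it acts as $q\in(0,r)$ on the quotient. Hence $\|(JD)^j\|\le C\rho^j$.

Fix $k$ and a small $\epsilon$. Choose an expression $f$ with values in $[0,1]$ such that, in the coupling (A1), the diagonal of $D_N$ is whp within $\epsilon$ of $\hat f$. At most $\epsilon N$ entries then differ by more than $\sqrt\epsilon$.

Consider the diagonal matrices obtained from $\hat f$ by resetting at most $\epsilon N$ entries to multiples of $\sqrt\epsilon$ in $[0,1]$. This family is independent of $\tilde J$. It has at most $e^{\eta N}$ members, where $\eta\to0$ with $\epsilon$. One member $D'$ satisfies $\|D'-D_N\|\le\sqrt\epsilon$, and for small $\epsilon$ the matrix $B=UD'$ meets the trace condition of Lemma B1. A union bound over the members that meet it gives, for small $\epsilon$ and whp,

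$$
\|\tilde A^j\|\le13gj\rho^{j-1}\quad(1\le j\le k),\qquad\tilde A=\tilde JUD_N .
$$

With $A=J_ND_N$, telescoping gives

$$
A^k=\tilde A^k+\sum_{j<k}A^jJ_0D_N\tilde A^{k-1-j}.
$$

Since $A^j\hat w_t\rightsquigarrow(JD)^jw_t$, the Gram matrices of these vectors converge. So $\|A^jJ_0\|\le g\|(JD)^j\|+o(1)$. Thus $\|A^k\|\le C'k^2\rho^k$ whp, with $C'$ independent of $k$.

Apply this bound with some $\rho'\in(r,\rho)$ and one large $k$ to get $\|A^k\|\le\rho^k$. Submultiplicativity covers all other powers. ∎

*Proof of Proposition 4(i).* Let $D_N$ be as in Lemma B2. For each $\rho>r$, the series for $(z-J_ND_N)^{-1}$ is whp dominated on $|z|\ge\rho$ by a fixed geometric series. By Appendix A, the entries

$$
\langle n_{\alpha,N},\,D_N(z-J_ND_N)^{-1}m_{\beta,N}\rangle
$$

converge term by term, and hence uniformly, to their mean field values. The determinant lemma and Hurwitz's theorem give (i). ∎

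If $r<1$ and $1$ is not an eigenvalue of $S$, the limiting determinant is nonzero at $z=1$. The Woodbury formula then also gives

$$
\|(1-W_ND_N)^{-1}\|\le C\quad\text{whp}. \tag{B1}
$$

*Proof of Proposition 4(ii).* By Theorem 3, Eq. (B1) applies. We use Ekeland's penalization [17]. Put $F(v)=v-W_N\phi(v)$ and take $y_N\rightsquigarrow x$. Then $\epsilon_N=\|F(y_N)\|^{1/2}+1/N\to0$ in probability.

Let $x_N$ minimize $\|F(v)\|+\epsilon_N\|v-y_N\|$. Comparison with $v=y_N$ gives $\|x_N-y_N\|\le\epsilon_N$, so $x_N\rightsquigarrow x$. In the direction $-F'(x_N)^{-1}F(x_N)$, the objective has derivative at most $-(1-C\epsilon_N)\|F(x_N)\|$. Hence $F(x_N)=0$ whp.

If two fixed points represent $x$, their difference is annihilated by $1-W_ND_N$, where $D_N$ contains the divided differences of $\phi$. These lie in $[0,1]$ and represent $\phi'(x)$. By Eq. (B1), the difference vanishes whp. ∎

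## Appendix C: Absence of further fixed points for $g<1$

We use Gordon's min–max inequality [18] in the following form (see Corollary G.1 of Ref. [19]). Let $\beta,\varphi:V\to\mathbb R^N$ and $\psi:V\to\mathbb R$ be continuous on a compact set $V$. For independent standard Gaussian vectors $\zeta,\zeta'$,

$$
\mathbb P\big(\exists v:\ \|\beta-\tilde J\varphi\|\le\psi\big)\le2\,\mathbb P\big(\exists v:\ \big\|\beta-g\|\varphi\|\zeta\big\|-g\langle\zeta',\varphi\rangle\le\psi\big). \tag{C1}
$$

The idea of applying a Gaussian comparison after conditioning on an iteration is taken from Celentano [20].

For $h$ in the span of the $m_\alpha$, the iteration $x_0=0$, $x_{t+1}=J\phi(x_t)+h$ contracts at rate $g$. Its limit $x(h)$ is Lipschitz in $h$. Let $x_N(h)$ represent it.

**Lemma C1.** *Fix $h$, $\epsilon>0$ and a radius. Whp, every $v\in\mathbb R^N$ in the ball of that radius satisfies*

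$$
(1-g)^2\|v-x_N(h)\|\le\|v-J_N\phi(v)-h_N\|+\epsilon .
$$

*Proof.* Use the coupling (A1) for $x_0,\dots,x_\ell$, and condition on the $\omega_i$. In Eq. (C1), take $\beta=v-\hat h-J_0\phi(v)$ and $\varphi=U\phi(v)$. The quantity compared with $\psi$ on the right becomes

$$
\Lambda(v)=\|v-v^\circ\|-g\langle\zeta',U\phi(v)\rangle,\qquad v^\circ=\hat h+J_0\phi(v)+g\|U\phi(v)\|\zeta .
$$

All errors below tend to zero in probability, uniformly in $v$.

The vectors $v^\circ$ lie in a bounded part of a space of fixed dimension that is independent of $\zeta'$. A finite net therefore shows that $\langle\zeta',U\phi(v^\circ)\rangle=o(1)$. Since $\phi$ is 1-Lipschitz,

$$
\Lambda(v)\ge(1-g)\|v-v^\circ\|-o(1).
$$

For $t<\ell$ we have $U\phi(\hat x_t)=0$ and $\hat x_{t+1}=\hat h+J_0\phi(\hat x_t)+o(1)$. The vectors $\hat w_1,\dots,\hat w_T,\zeta$ are asymptotically orthonormal, so $\|v^\circ-\hat x_{t+1}\|=g\|\phi(v)-\phi(\hat x_t)\|+o(1)$. Consequently,

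$$
\|v-\hat x_{t+1}\|\le\|v-v^\circ\|+g\|v-\hat x_t\|+o(1).
$$

Iterating yields $\Lambda(v)\ge(1-g)^2\|v-\hat x_\ell\|-Cg^\ell-o(1)$. Take $\ell$ large and apply Eq. (C1) with $\psi=(1-g)^2\|v-\hat x_\ell\|-\epsilon/2$. Since $\|\hat x_\ell-x_N(h)\|<\epsilon/2$ whp, the claim follows. ∎

*Proof of Proposition 4(iii).* Because $|\phi|\le1$, all fixed points $v$ of the finite network and their feedbacks $P_N\phi(v)$ lie whp in a fixed ball. Given $\delta>0$, each feedback is therefore within $\delta$ of $h_N$ for some $h$ in a fixed finite net.

Lemma C1 gives $\|v-x_N(h)\|=O(\delta)$, and hence $\|P\phi(x(h))-h\|=O(\delta)$. By compactness, such points $x(h)$ approach the set of mean field fixed points as $\delta\to0$. By Theorem 2, that set has $2K+1$ elements. So every $v$ is within $o(1)$ of a representative of one of them.

Equation (B1) holds at each of these points, including the origin. The proof of (ii) then gives exactly one fixed point of the finite network for each. ∎
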